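# Convergence rates of the redistributed proximal bundle algorithm for convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Some proximal bundle algorithms for nonconvex problems keep their convexification parameter $\eta$ positive even when the objective function is convex. We ask what this costs. Let $\eta$ and the proximal parameter $\mu$ be constant, let $\rho=\eta/\mu$, and let $m$ be the parameter of the descent test. For a convex function with a minimizer, we prove a dimension-free bound $O(l^{-\alpha})$ on the error after $l$ serious steps, where $\alpha=m\sqrt{1+2\rho}/(m+\rho)$. This exponent is sharp for $\rho\ge5$. For every $\rho>0$ there is a Lipschitz convex function on a Hilbert space for which the classical rate $O(1/l)$ fails and the serious iterates tend to infinity, although a minimizer exists. For the parameter values of Hoseini Monjezi and Nobakhtian, the worst-case exponent lies between $1/101$ and $1/80$.

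**Keywords** Proximal bundle method · Convexification parameter · Convex optimization · Worst-case complexity

## 1 Introduction

Consider the problem

$$\min\ f(x),\qquad x\in\mathcal H, \tag{1}$$

where $\mathcal H$ is $\mathbb R^n$ or a real Hilbert space, and $f:\mathcal H\to\mathbb R$ is a continuous convex function that attains its minimum $f^*$ at a point $x^*$.

The classical proximal bundle method is well understood for (1). With a constant proximal parameter, its serious iterates are bounded and converge weakly [2], and the error after $l$ serious steps is $O(1/l)$. For Lipschitz $f$, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-3})$ iterations [3, 8]. These bounds do not depend on the dimension or on the size of the level sets. Recent refinements are given in [10].

For nonconvex functions, Hare and Sagastizábal [5] proposed to build the model for the augmented function $f+\frac\eta2\|\cdot-x^l\|^2$, where $x^l$ is the latest serious iterate. Hare, Sagastizábal and Solodov [6] added a safeguard that keeps $\eta$ away from zero. Hoseini Monjezi and Nobakhtian [7] used such a safeguard to prove stationarity of accumulation points for locally Lipschitz functions, provided that $\eta$ stays bounded. For related methods on weakly convex functions, there are complexity bounds for stationarity [9] and rates under an error bound [1] or the Kurdyka–Łojasiewicz property [13].

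The safeguard also acts when $f$ is convex. In this paper we ask whether the classical guarantees survive it. To our knowledge, this question has not been considered. The answer is negative for every positive value of the safeguard. Let $\mu$ be the constant proximal parameter, let $m\in(0,1)$ be the descent parameter, and put

$$\rho:=\frac\eta\mu,\qquad \alpha:=\frac{m\sqrt{1+2\rho}}{m+\rho}\in(0,1).$$

We prove that $f(x^l)-f^*=O(l^{-\alpha})$ and $\|x^l-x^*\|^2=O(l^{1-\alpha})$, with dimension-free constants. Both exponents are sharp when $\rho\ge5$. For every $\rho>0$, the worst-case exponent of the error is smaller than one, it is of exact order $m$ as $m\to0$, and the iterates can tend to infinity in Hilbert space.

With the parameters used in [7], polyhedral problems of growing dimension need at least $c\,\varepsilon^{-80}$ iterations, although their Lipschitz constants and initial distances to a minimizer are bounded. For $\rho<5$ we do not determine the exact exponent.

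Our examples are obtained by prescribing the answers of the oracle and taking the maximum of the resulting affine functions. This device is standard [11, 12]. The use of a Hilbert space to expose the behaviour of a proximal method has a precedent in [4].

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and the norm, $\partial f$ is the convex subdifferential, and $c,C$ are positive constants that may change from line to line.

Section 2 recalls the algorithm, proves the upper bound and states the lower bound. Section 3 describes a periodic motion in the plane, and Sect. 4 turns it into a run of the algorithm.

## 2 The proximal bundle algorithm

Let $y_1,\dots,y_k$ be the trial points, let $\xi_j\in\partial f(y_j)$, and let $e_j^l:=f(x^l)-f(y_j)-\langle\xi_j,x^l-y_j\rangle$. In [7], a constant $\omega>0$ is fixed and the convexification parameter satisfies

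$$\eta_k\ge\max\Big\{\max_{y_j\ne x^l}\frac{-2e^l_j}{\|y_j-x^l\|^2},\ \omega\Big\}+\omega. \tag{2}$$

After completing a square, the model of [7] reads

$$M^k(y)=\max_{j\le k}\Big\{f(y_j)+\langle\xi_j,y-y_j\rangle-\frac{\eta_k}2\|y-y_j\|^2\Big\}+\frac{\eta_k}2\|y-x^l\|^2. \tag{3}$$

We call the functions in braces *cuts* and $x^l$ the *center*. We take a constant proximal parameter and zero stopping tolerance.

**Algorithm 1** (from [7])

1. Choose $m\in(0,1)$, $\mu>0$ and $x^1=y_1$. Set $k=l=1$.
2. Choose $\eta_k$ as in (2). Let $y_{k+1}$ minimize $M^k+\frac\mu2\|\cdot-x^l\|^2$, and put $v_{k+1}:=M^k(y_{k+1})-f(x^l)$. Stop if $v_{k+1}=0$.
3. If $f(y_{k+1})\le f(x^l)+mv_{k+1}$, set $x^{l+1}=y_{k+1}$ and increase $l$ (serious step). Otherwise keep the center (null step).
4. Add the cut of $y_{k+1}$, increase $k$ and return to Step 2.

**Remark 1** For convex $f$ we have $e^l_j\ge0$, so equality in (2) gives $\eta_k=2\omega$ for all $k$. The experiments in [7] use this choice with $\omega=1.2$, $\mu=1$ and $m=0.01$. Then $\rho=2.4$ and $\alpha=0.00999\ldots>1/101$.

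**Theorem 1** *Let $f$ be as in (1), and suppose that $\eta_k\le\rho\mu$ for all $k$. Put $\sigma:=\sqrt{1+2\rho}$ and $\Gamma:=\mu\|x^1-x^*\|^2+2(f(x^1)-f^*)/m$. Then every serious iterate satisfies*

$$f(x^l)-f^*\le\alpha\sigma\Gamma\,l^{-\alpha},\qquad \mu\|x^l-x^*\|^2\le2\Gamma\,l^{1-\alpha}.$$

*Proof* Dividing $f$ by $\mu$, we may assume that $\mu=1$. Put $F_l:=f(x^l)-f^*$, $R_l:=\|x^l-x^*\|$, $d:=x^{l+1}-x^l$ and $\Delta:=F_l-F_{l+1}$. Let $\lambda_j$ be the multipliers of the subproblem that produces $x^{l+1}$, and let $g:=\sum\lambda_j\xi_j$ and $\bar e:=\sum\lambda_je^l_j\ge0$. The optimality conditions give

$$d=-g-\eta_k\sum\lambda_j(y_j-x^l),\qquad -v_{k+1}=\|d\|^2+\bar e+\frac{\eta_k}2\sum\lambda_j\|y_j-x^l\|^2. \tag{4}$$

The descent test and Jensen's inequality yield

$$\frac\Delta m\ge\|d\|^2+\bar e+\frac{\|d+g\|^2}{2\rho}. \tag{5}$$

By convexity, $f(y)\ge f(x^l)-\bar e+\langle g,y-x^l\rangle$ for all $y$. Hence $\langle g,d\rangle\le\bar e-\Delta$ and $\langle g,x^l-x^*\rangle\ge F_l-\bar e$. Using (5) and $\sigma-1\le\rho$, we get

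$$\|\sigma d+g\|^2=2\rho\|d\|^2+\|d+g\|^2+2(\sigma-1)\langle g,d\rangle\le\Big(\frac{2\rho}m-2(\sigma-1)\Big)\Delta=\frac{2\sigma(1-\alpha)}\alpha\Delta.$$

Therefore, by Young's inequality and (5),

$$\frac\sigma2(R_{l+1}^2-R_l^2)\le R_l\|\sigma d+g\|-F_l+\bar e+\frac\sigma2\|d\|^2\le\frac{1-\alpha}l\cdot\frac\sigma2R_l^2+\Big(\frac l\alpha+\frac\sigma m\Big)\Delta-F_l.$$

Define $W_l:=\frac\sigma2R_l^2+\big(\frac{l-1}\alpha+\frac\sigma m\big)F_l$. Since $\sigma/m\ge1/\alpha$, we have $W_l\ge\frac\sigma2R_l^2+\frac l\alpha F_l$, and the last display gives

$$W_{l+1}-W_l\le\frac{1-\alpha}l\Big(\frac\sigma2R_l^2+\frac l\alpha F_l\Big)\le\frac{1-\alpha}lW_l.$$

Thus $W_l\le2l^{1-\alpha}W_1=\sigma\Gamma l^{1-\alpha}$, which proves both estimates. □

The next theorem shows that the loss in the exponent is real.

**Theorem 2** *Let $m\in(0,1)$, $\rho>0$ and $\eta_k=\rho\mu$ for all $k$. There is $\bar\alpha<1$ with the following property. For every $\tau\in(\bar\alpha,1)$, there are a globally Lipschitz convex function on $\ell^2$ with a minimizer $x^*$, and a starting point, such that Algorithm 1 makes infinitely many serious steps and*

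$$f(x^l)-f^*\ge c\,l^{-\tau},\qquad\|x^l-x^*\|^2\ge c\,l^{1-\tau}\qquad\text{for all } l. \tag{6}$$

*The function is differentiable at every trial point, and the number of consecutive null steps is bounded. One can take*

(i) *$\bar\alpha\le C(\rho)\,m$ for every $\rho>0$;*

(ii) *$\bar\alpha=\alpha$ if $\rho\ge5$;*

(iii) *$\bar\alpha<1/80$ if $\rho=2.4$ and $m=0.01$.*

**Corollary 1** *Let $\tau$ be as in Theorem 2. For every $N$ there are $n\le CN$, a polyhedral convex function on $\mathbb R^n$ with bounded level sets, and a starting point, such that $f(x^N)-f^*\ge cN^{-\tau}$. The Lipschitz constant and $\|x^1-x^*\|$ are bounded independently of $N$.*

Both statements are proved in Sect. 4. The mechanism is visible in (4): the step is repelled by the points whose cuts are active. If null points are always placed on one side of the path, this repulsion can cancel a component of the subgradient indefinitely.

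## 3 A periodic scheme in the plane

From now on $\mu=1$ and $\eta_k=\rho$. We write points of $\mathbb R^2$ as $(a,h)$. Fix an integer $J\ge1$ and numbers $g_1,S>0$, and define

$$g:=(-g_1,\rho S),\qquad d_j:=\frac{\rho(1+\rho)^{j-1}}{(1+\rho)^J-1},\qquad s_j:=\sum_{1\le i\le j}d_i,$$

$$T:=1+\frac{d_1-g_1}\rho,\qquad D:=(1+\rho)T+g_1.$$

Put $P:=(1,0)$, $Y^*:=(D,S)$ and $X_j:=(T+s_j,S)$ for $0\le j\le J$. Since $d_{j+1}=d_1+\rho s_j$ and $s_J=1$,

$$X_j=X_{j-1}-g+\rho(X_{j-1}-P),\qquad X_J=X_0+(1,0). \tag{7}$$

Let $\ell_0:=\langle g,\cdot-X_0\rangle$. A *planar cut* with base point $Y$ is a function

$$\psi=\ell-\frac\rho2\|\cdot-Y\|^2,\qquad\ell(a,h)=\ell_0(a,h)+\kappa(h-S)-\epsilon.$$

It is *admissible* if $\kappa\ge0$ and $\epsilon\ge0$.

A *scheme* consists of infinitely many periods. In each period the center starts at $X_0$, and finitely many *null points* contribute one admissible cut each. The last null point is $P$, and its cut has $\ell=\ell_0$. The center then moves through $X_1,\dots,X_J$, which contribute no cuts. Finally the coordinates are shifted: every base point $Y$ becomes $Y-(1,0)$, and the functions $\ell$ are unchanged.

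We call a scheme *valid* if the following hold.

- **(V1)** The first period has only the null point $P$. All periods from the third on are identical.
- **(V2)** Every later null point, and every $X_j$ with $j\ge1$, minimizes $\max\psi+\frac{1+\rho}2\|\cdot-X\|^2$. Here $X$ is the current center and the maximum is over all earlier cuts. Consecutive points are distinct.
- **(V3)** At a null point this maximum is attained by one cut, or by two cuts with different gradients, from the current or the previous period. At $X_j$ it is attained only by the latest cut of $P$.
- **(V4)** $T+d_1\ge1$, and for $1\le j\le J$,

$$g_1d_j>m\Big(d_j^2+\frac{(d_j-g_1)^2+\rho^2S^2}{2\rho}\Big). \tag{8}$$

To construct schemes, take $K\ge2$, numbers $\frac52>a_1>\dots>a_K=1$, and points $Y_k=(a_k,h_k)$ with $h_k=0$ for $k\ge2$. For $k<K$ define

$$\gamma_k:=\frac{a_kS}{D-a_{k+1}},\qquad C_k(a,h):=a_k(a-a_{k+1})+\gamma_kh,\qquad C_k':=C_k+a_k-a-\tfrac12.$$

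**Lemma 1** *Suppose that* (V4) *holds and that, for all $k<K$:*

(a) *$a_{k+1}<D\le a_{k+1}+\rho a_k$;*

(b) *$C_k'(Y_2)<0$;*

(c) *$Y_1$ minimizes $\rho\max\{0,C_1'\}+\frac12\|\cdot-Y^*\|^2$, and $C'_k(Y_1)<\max\{0,C_1'(Y_1)\}$ if $k>1$;*

(d) *$\gamma_kS<\frac12$ and $\max\{C_k(X_J),C_k'(X_J)\}<T+\frac12$;*

(e) *$\gamma_k\ge h_k$ and $2\gamma_kS+(a_k-a_{k+1})^2+(S-h_k)^2-S^2\le a_{k+1}^2$;*

(f) *$2\rho a_1\gamma_1^2/(a_1-1)+\max\{a_2,T,\rho\gamma_1\}^2<a_1^2$.*

*Then a valid scheme exists.*

*Proof* The previous cut of $P$ is $\psi_0=\ell_0-\frac\rho2\|\cdot\|^2$. We represent a cut $\psi$ by the affine function $C=(\psi-\psi_0)/\rho$. With center $X_0$, the subproblem in (V2) is to minimize $\rho\max C+\frac12\|\cdot-Y^*\|^2$. A cut whose base point has first coordinate $z$ is represented $i$ periods later by

$$C^{(i)}=C+i(z-a)-i^2/2. \tag{9}$$

*The periodic part.* Use the null points $Y_1,\dots,Y_K=P$ with the cuts $C_1,\dots,C_{K-1}$ and $C_K=a-\frac12$. The identity

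$$(\ell-\ell_0)/\rho=C+\tfrac12\big(\|\cdot-Y\|^2-\|\cdot\|^2\big) \tag{10}$$

shows that (e) expresses admissibility. We have $C_k^{(1)}=C_k'$ for $k<K$, and $C_K^{(1)}=0$. All points considered have $a\ge1$, and there $C_k^{(i)}$ is strictly decreasing in $i\ge1$. So cuts of age at least two never attain the maximum.

At $Y_1$, (V2) and (V3) follow from (c). At $Y_{k+1}$, the cuts $0$ and $C_k$ vanish, while $C_1,\dots,C_{k-1}$ are negative. All $C_i'$ are negative there by (b), because they increase with $a$. Moreover, (a) gives $Y^*-Y_{k+1}=\theta\rho\nabla C_k$ with $\theta\in(0,1]$. Thus $Y_{k+1}$ is the minimizer.

The points $X_1,\dots,X_J$ lie between $(1,S)$ and $X_J$. By (b) and (d), $C_K$ exceeds all other cuts at both ends of this segment. Now (7) is the optimality condition for $X_j$.

*The second period.* Here the cuts $C_k'$ are absent, so the first null point is $Y^*$. If $Y^*\ne Y_1$, we insert closely spaced null points along the segment from $Y^*$ to $Y_1$. By (c), this segment is parallel to $(1,\nu)$ with $\nu:=\gamma_1/(a_1-1)$, and $0\le S-h_1\le\rho\gamma_1$.

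To an inserted point $Z=(z,h_Z)$ with successor $Z'$ we assign $C=z\langle(1,\nu),\cdot-Z'\rangle$. As above, (a) shows that $Z'$ is the next minimizer, with only $0$ and $C$ active.

It remains to check that these cuts are admissible and inactive afterwards. By (10), $\kappa/\rho=z\nu-h_Z=a_1\nu-h_1\ge0$. The remaining inequalities will be strict, uniformly in $Z$ and $i$, so we may put $Z'=Z$.

Let $w:=\rho\gamma_1\nu$; then $w<a_1$ by (f). For $h\le S$ and $i\ge0$, (9) and (f) give

$$C^{(i)}(a,h)\le zw+\frac{a^2-z^2}2\le a_1w+\frac{a^2-a_1^2}2<\frac{a^2-\max\{a_2,T\}^2}2.$$

The right side is nonpositive at $Y_2,\dots,Y_K$, and it is at most $a-\frac12$ at $X_1,\dots,X_J$. For $i\ge1$ we also have

$$C^{(i)}(Y_1)\le-(z-a_1)^2+i(z-a_1)-i^2/2\le-\tfrac14.$$

Finally, (10) evaluated at $(z,S)$ is at most $zw-z^2/2+(\rho\gamma_1)^2/2$. This is negative by (f), so $\epsilon>0$. □

**Lemma 2** *Put $\beta:=g_1/\|g\|\in(0,1)$. Valid schemes exist*

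(i) *with $\beta\le C(\rho)m$, for all $\rho>0$ and $m\in(0,1)$;*

(ii) *with $\beta$ arbitrarily close to $\alpha$, if $\rho\ge5$;*

(iii) *with $\beta<1/80$, if $\rho=2.4$ and $m=0.01$.*

*Proof* For $\rho\ge1$ we always take

$$a_1=\frac{D+\rho}{1+\rho},\qquad h_1=S-\rho\gamma_1.$$

Then $Y_1=Y^*-\rho\nabla C_1'$, so the first part of (c) holds if $C_1'(Y_1)>0$. Also $\gamma_1\ge h_1$, since $(1+\rho)a_1\ge D-a_2$.

(i) We claim that (a)–(f) can be satisfied whenever $(S,D,T)$ is close to $(0,1+\rho,0)$ or to $(0,1+\rho,1)$.

First let $\rho\ge1$, and put $u:=\rho/(1+\rho)\in[\frac12,1)$. Take $K=4$, $a_2=1+u^2/2$ and $a_3=1+u^2/4$. At the limit, $a_1=1+u$. Condition (b) becomes $u-u^2/2<\frac12$ and $\frac{u^2}4(1+\frac{u^2}2)<\frac12$. Condition (c) holds because

$$C_1'(Y_1)=u-\tfrac12+\tfrac12u^2(1-u)>0,\qquad \max\{C_2'(Y_1),C_3'(Y_1)\}\le\tfrac34u^2-\tfrac12<u-\tfrac12.$$

Now let $\rho<1$ and take $K=2$. At the limit, the minimizer in (c) has first coordinate $1+\rho>1$ if $a_1=1$, and $1+\rho/2<\frac32$ if $a_1=\frac32$. By continuity and the intermediate value theorem, (c) has a solution for all nearby data, with $a_1$ in a fixed compact subset of $(1,\frac32)$. Then (b) holds, and $\gamma_1\ge S\ge h_1$.

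In both cases $a_k-a_{k+1}<\frac12$, so $a_k(2-a_{k+1})<\frac32$. Hence (a), (d), (f) and the second part of (e) hold strictly at the limit. This proves the claim.

Take $J=1$, $g_1=1+\rho$ and $S<1$ small. Then $T=0$, $D=1+\rho$, and (V4) holds for every $m<1$. Thus a valid scheme always exists.

Next fix $J$ large and $S$ small, depending only on $\rho$. The claim then applies to all $g_1\in(0,d_1]$, with $T\ge1$. Inequality (8) holds for $g_1=Cm$ with a suitable $C=C(\rho)$, provided that $Cm\le d_1$. Since $\beta\le g_1/(\rho S)$, part (i) follows.

(ii) Take $J=1$ and $\|g\|^2=1+2\rho$. Then (8) says that $g_1>m(1+2\rho)/(m+\rho)$, that is, $\beta>\alpha$. We take $g_1<2$ just above this threshold, with $K=4$, $a_2=1.55$ and $a_3=1.25$. For $\rho\ge5$ we have

$$0.8\le T\le1.2,\quad D=1+\rho+T,\quad S^2\le0.44,\quad1.966<a_1<2.034,\quad\rho\gamma_k<a_kS.$$

Condition (a) follows from $D-1\le1.25\rho$. The three values in (b) are $a_1-2.05$, $-0.035$ and $-0.1125$.

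For (c), note that $\gamma_1h_1>-0.186$, $0.72\gamma_1<\gamma_2<\gamma_1$ and $\gamma_3<\gamma_1$. Hence, at $Y_1$,

$$\begin{aligned}C_1'&=a_1(a_1-1.55)-0.5+\gamma_1h_1>0.13,\\ C_1'-C_2'&=a_1^2-2.1a_1+0.3875+(\gamma_1-\gamma_2)h_1>0.07,\\ C_1'-C_3'&=a_1(a_1-1.8)+(\gamma_1-\gamma_3)h_1>0.14.\end{aligned}$$

For (d), we have $\gamma_kS<0.088a_k$ and $C_k'(X_1)<C_k(X_1)<T+0.42$. The left sides of the second inequality in (e) are at most $1.98$, $0.37$ and $0.29$. The left side of (f) is less than $3.84$, while $a_1^2>3.86$.

(iii) Take $J=2$, $g_1=0.012$, $S=0.4$, $K=3$ and $a_2=1.35$. Then $\beta<0.012/0.96=1/80$, $d_1=5/22$ and $d_2=17/22$. To four decimals,

$$T=1.0897,\quad D=3.7170,\quad Y_1=(1.7991,-0.3297),\quad\gamma_1=0.3040,\quad\gamma_2=0.1988.$$

Condition (a), the first part of (d) and $T+d_1\ge1$ are immediate. The other conditions are evaluated in Table 1. □

**Table 1** Rounded values for $\rho=2.4$ and $m=0.01$

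| Condition | Index 1 | Index 2 |
|---|---|---|
| (b) | $-0.051<0$ | $-0.028<0$ |
| (c) | $0.208>0$ | $0.064<0.208$ |
| (d) | $1.452<1.590$ | $1.551<1.590$ |
| (e) | $0.817<1.823$ | $0.282<1$ |
| (f) | $2.821<3.237$ | |
| (8) | $0.00273>0.00253$ | $0.00927>0.00910$ |

## 4 Construction of the objective function

Fix a valid scheme and $\tau\in(\beta,1)$. Two tasks remain. The plane must be turned slowly, so that the function has a minimizer. The planar cuts must also be produced by an exact oracle.

### 4.1 A slowly turning plane

In $H:=L^2(0,1)$, define for integers $p\ge1$

$$n_p(v):=\sqrt{(1-\beta)p}\,(pv)^{-\beta/2}\mathbf 1_{v<1/p},\qquad G_p(v):=\sqrt{(1+\beta)p}\,(pv)^{\beta/2}\mathbf 1_{v<1/p},$$

and $e_p:=(\sqrt{1-\beta^2}\,n_p-G_p)/\beta$. For $p\le q$, integration gives

$$\begin{aligned}\langle e_p,e_q\rangle&=(p/q)^{\frac{1+\beta}2},&\langle n_p,e_q\rangle&=0,\\ \langle n_p,n_q\rangle&=(p/q)^{\frac{1-\beta}2},&\langle e_p,n_q\rangle&=\tfrac{\sqrt{1-\beta^2}}\beta\Big[(p/q)^{\frac{1-\beta}2}-(p/q)^{\frac{1+\beta}2}\Big]\ge0.\end{aligned} \tag{11}$$

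Put

$$r_p:=p^{-\frac{1+\tau}2},\qquad x_p:=\sum_{i<p}r_ie_i,\qquad\varphi_p:=g_1\sum_{i\ge p}r_i^2,$$

$$L_p(a,h):=r_p(ae_p+hn_p),\qquad\Phi_p(Y):=x_p+L_p(Y-X_0).$$

We number the periods $p_0,p_0+1,\dots$, with $p_0$ large. The symbol $o(1)$ denotes a quantity that tends to zero as $p_0\to\infty$, uniformly over all periods. A planar cut created at $Y$ in period $p$ is transferred to $H$ by

$$\hat\ell(y):=\varphi_p+r_p^2\ell(X_0)+\langle L_p\nabla\ell,y-x_p\rangle,\qquad\hat\psi:=\hat\ell-\frac\rho2\|\cdot-\Phi_p(Y)\|^2.$$

Let $H_p:=\operatorname{span}\{e_i,n_i:i\le p\}$. We call $\Delta\in H_p$ *$p$-small* if $\|\Delta\|=O(r_pp^{-1/2})$ and $\langle\Delta,e_i\rangle=O(r_p^2)$ uniformly for $i\le p$. Vectors in $H_p$ of norm $O(r_p^2)$ are $p$-small. By (11) and $1/p\le r_p$, so are the vectors $(L_{p-1}-L_p)V$ for bounded $V\in\mathbb R^2$.

**Lemma 3** *Let $\ell$ and $Y$ range over bounded sets, with $\kappa\ge0$. Let $A=\hat\ell+\langle\Delta,\cdot-x_p\rangle+o(r_p^2)$, where $\hat\ell$ belongs to period $p$ and $\Delta$ is $p$-small.*

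(i) *If $y-\Phi_q(Y)$ is $q$-small, then $A(y)\le\varphi_q+r_q^2(\ell(Y)+o(1))$. Equality holds if $|p-q|$ is bounded.*

(ii) *$A(0)<0$ and $\|x_p\|\ge cpr_p$.*

*Proof* (i) Put $b:=\min\{p,q\}$ and $\delta:=\min\{|p-q|,b\}$. By (11),

$$A(y)-\varphi_q-r_q^2\ell(Y)=\Sigma+\langle\Delta,x_q-x_p\rangle+r_b^2\big(O(\delta/b)+o(1)\big),$$

where $\Sigma:=\varphi_p-\varphi_q+\langle L_p\nabla\ell,x_q-x_p\rangle$. Again by (11),

$$\Sigma=-g_1\sum_{p\le i<q}r_i^2\Big[(i/p)^{\frac{\tau-\beta}2}-1\Big]\quad\text{if } q\ge p,$$

$$\Sigma\le-g_1\sum_{q\le i<p}r_i^2\Big[1-(i/p)^{1+\frac{\tau+\beta}2}\Big]\quad\text{if } q<p.$$

Keeping the first $\delta$ terms gives $\Sigma\le-cr_b^2\delta(\delta-1)/b$.

Next, $|\langle\Delta,x_q-x_p\rangle|\le Cr_b^3\delta$. For $q<p$ this follows from $(p-q)r_p^2\le\delta r_q^2$. For $q>p$ it follows by summation, since $\langle\Delta,e_i\rangle=(p/i)^{(1+\beta)/2}\langle\Delta,e_p\rangle$ for $i\ge p$ and $\Delta\in H_p$.

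As $1/b\le r_b$ and $br_b^2\to0$, the sum of all terms is at most $r_b^2(o(1)-c\delta^2/b)$. This is negative if $\delta=b$, and otherwise $r_b\le2r_q$. If $|p-q|$ is bounded, every term is $o(r_q^2)$.

(ii) Let $w:=(\tau-\beta)/2$. From (11) and a Riemann sum,

$$\frac{\langle L_pg,x_p\rangle}{pr_p^2}\to\frac{\|g\|}\beta\Big(\frac{1-\beta^2}{1-\beta-w}-\frac1{1-w}\Big)\ge\frac{\|g\|}{1-w}>\frac{g_1}\tau=\lim\frac{\varphi_p}{pr_p^2}.$$

Also $\kappa\langle n_p,x_p\rangle\ge0$ and $\langle\Delta,x_p\rangle=O(pr_p^3)$. Both claims follow. □

### 4.2 Realization by an exact oracle

*Proof of Theorem 2* By Lemma 2, it suffices to treat the fixed scheme and $\tau\in(\beta,1)$. We work in $H\oplus\ell^2$, which is isometric to $\ell^2$, and write $z=(y,t)$.

We shall prescribe a starting point $z_1$, the positions of the serious steps, and cuts $\chi_1,\chi_2,\dots$ such that each $\chi_k+\frac\rho2\|\cdot\|^2$ is affine. These data determine $z_{k+1}$ as the minimizer of $\max_{j\le k}\chi_j+\frac{1+\rho}2\|\cdot-z^c\|^2$, where $z^c$ is the center. The optimality condition is

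$$z_{k+1}=z^c-\sum_j\lambda_j\nabla\chi_j(z^c), \tag{12}$$

with convex weights supported on the active cuts. We then define the affine *pieces* and the objective function by

$$A_k:=\chi_k+\frac\rho2\|\cdot-z_k\|^2,\qquad f:=\max\Big\{0,\ \sup_kA_k\Big\}.$$

The slopes of the pieces will be bounded. We shall show that, at $z_k$, the piece $A_k$ strictly exceeds both zero and the supremum of the other pieces. Then $f=A_k$ near $z_k$, and the cut in (3) is exactly $\chi_k$. We shall also check the outcome of each descent test. The estimates on the positions of the points $z_k$ do not involve $f$, so they may be used for all pieces at once.

Choose $F>0$ so that (8) remains true when $F$ is added inside the parentheses. Then choose $\Lambda$ large, and then $p_0$ large. The constants $c_0,C_0>0$ below do not depend on $\Lambda$. Steps 1–3 disregard three starting cuts, which are treated in Step 4.

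**Step 1: the cuts.** Every null point and every $X_j$, $j\ge1$, of every period receives its own coordinate of $t$, denoted by $t_Y$ or $t_{X_j}$. In period $p$ write $r=r_p$. All cuts have the form

$$\chi(y,t)=\hat\psi(y)-\frac\rho2\|t\|^2+w(t)+u(y,t),$$

where we call $w$ the *steep term*.

A null point $Y$ corresponds to two consecutive null steps. Both use the planar cut of $Y$, the first with $w=t_Y$ and the second with $w=-\Lambda t_Y$. For both of them,

$$u=\begin{cases}-\Lambda r^2t_{Y^+}&\text{if } Y\ne P,\\ -\Lambda r^2d_1\sum_{j=1}^Jt_{X_j}+\langle\bar t,t\rangle+\langle\bar y,y-x_p\rangle&\text{if } Y=P.\end{cases}$$

Here $Y^+$ is the next null point. The vectors $\bar t=O(r^2)$ and $\bar y\in H_p$, with $\bar y=O(r^3)$, are fixed in Step 2.

The point $X_j$ corresponds to one serious step. Its cut has base point $X_j$, $\ell=\ell_0+F-\Lambda s_j$ and $u=0$. Its steep term is $t_{X_j}$ if $j<J$. If $j=J$, it is $t_{X_J}-t_Y$, where $Y$ is the first null point of the next period.

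We say that $z$ is *near* a point $Y$ of period $q$ if $y-\Phi_q(Y)$ is $q$-small and $\|t\|=O(r_q^2)$. Suppose that a cut of period $p$ is generated near its planar point. Expanding the square shows that its piece has the form in Lemma 3, plus $w(t)+O(r_p^2\|t\|)$. Hence, near $Y$,

$$A(z)\le\varphi_q+r_q^2(\ell(Y)+o(1))+w(t), \tag{13}$$

with equality if $|p-q|$ is bounded. Similarly, a cut of bounded age, with $\psi$ written in the current coordinates, satisfies

$$\chi(z)=\varphi_q+r_q^2(\psi(Y)+o(1))+w(t). \tag{14}$$

For $p<q$, projection on $e_q$ shows that the base point of the cut is at distance at least $(\frac12\min\{q-p,p\}-C)r_q$ from $y$. So cuts of large age lie far below the model if $w\le0$. Together with (14), this shows that a null cut which is inactive in (V3) remains inactive near the corresponding point whenever $w\le0$.

**Step 2: the serious steps.** Let $Z_0$ be the center at the beginning of period $p$. Inductively, $Z_0=(x_p,t^0)$, where $t^0=O(r^2)$ is nonnegative and supported on the coordinates of the previous period's points $X_i$. In the first period it is supported on the starting coordinate of Step 4.

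Given bounded numbers $\epsilon_{ij}$, $1\le i<j\le J$, define $Z_1,\dots,Z_J$ by (12) as follows. In step $j$, give the weight $r^2\epsilon_{ij}$ to the cut of $X_i$. Give the remaining weight to the two cuts of $P$, in the ratio that cancels their steep terms.

If $\epsilon=0$ and $\bar y=0$, the $y$-part of this recursion is the image of (7) under $\Phi_p$. Hence there are $\bar y=O(r^3)$ and $\bar t=(\rho+d_1+o(1))t^0$, continuous in $\epsilon$, for which $Z_J$ has $y$-part $x_{p+1}$ and vanishes on the support of $t^0$.

With this choice $Z_j$ is near $X_j$. Its old coordinates equal $(1-s_j+o(1))t^0$, the coordinates of all null points vanish, and

$$r^{-2}t_{X_i}(Z_j)=\Lambda s_j-\sum_{i<k\le j}(1+\rho)^{j-k}\epsilon_{ik}+o(1). \tag{15}$$

For $i<j$ we require the cut of $X_i$ to tie with the cuts of $P$ at $Z_j$. By (14), this means that (15) equals $\Lambda s_i-b_{ij}+o(1)$, where

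$$b_{ij}:=F+\frac\rho2\big(\|X_j-P\|^2-\|X_j-X_i\|^2\big).$$

Here $b_{ij}\ge F$, because $T+d_1\ge1$. Without the $o(1)$ terms, these equations form an invertible triangular system. Its solution is within $C_0$ of $\epsilon_{ij}=\Lambda(\rho s_i+d_1)$, and is therefore positive. The $o(1)$ terms are continuous in $\epsilon$, so Brouwer's theorem gives an exact positive solution.

At $Z_j$, measure values in units of $r^2$ above $\varphi_p+r^2\ell_0(X_j)$. By (13):

- the piece of $X_j$ has value $F+o(1)$;
- the pieces of $X_i$, $i<j$, from this period have values $F-b_{ij}+o(1)\le o(1)$;
- every other serious piece has value at most $F-\Lambda d_1^2+o(1)$;
- every null piece has value at most $o(1)$, by admissibility.

The third estimate and (V3) show that all available cuts without weight are inactive. So $Z_j$ solves its subproblem, and its own piece is strictly the largest there.

The actual decrease is $r^2(g_1d_j+o(1))$. By (7) and (14), the predicted decrease is

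$$r^2\Big(d_j^2+F+\frac{(d_j-g_1)^2+\rho^2S^2}{2\rho}+o(1)\Big).$$

By the choice of $F$, the step is serious.

**Step 3: the null steps.** Consider either of the two steps belonging to a null point $Y$ of a period $p>p_0$. At first we use only the available cuts of periods $p-1$ and $p$, which we call *recent*.

*Position.* Let $\hat y$ minimize $Q:=\max\hat\psi+\frac{1+\rho}2\|\cdot-x_p\|^2$ on $H$, where the maximum is over the recent null points preceding $Y$. A cut from period $p'\in\{p-1,p\}$ satisfies

$$\hat\psi(x_p)=\varphi_p+r_{p'}^2\psi(X_0),\qquad\nabla\hat\psi(x_p)=L_{p'}\nabla\psi(X_0).$$

For two cuts with different gradients, the optimal weight is the projection on $[0,1]$ of a ratio of values and inner products. By (11), it differs from the planar weight by $O(1/p)$. The other cuts remain inactive by (V3). Hence $\hat y-\Phi_p(Y)$ is $p$-small.

The larger steep term of each pair is nonnegative. Up to a constant, the objective function of the subproblem in $(y,t)$ is therefore at least

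$$Q(\hat y)+\tfrac12\|y-\hat y\|^2+\tfrac12\|t-(1+\rho)t^0\|^2-O(r^2)\|t\|-O(r^3)\|y-x_p\|.$$

On the other hand, it is at most $Q(\hat y)+O(r^4)$ at $(\hat y,0)$. For the second step we change this comparison point by setting $t_Y=-Cr^2$. Thus the minimizer $z=(y,t)$ satisfies $\|y-\hat y\|+\|t\|=O(r^2)$, and it is near $Y$. The maximum of the cuts at $z$ is $\varphi_p+r^2(\Psi+o(1))$, where $\Psi$ is the planar maximum at $Y$.

By (12), all coordinates of periods before $p-1$ vanish at $z$, except those in the support of the vector $\bar t$ of period $p-1$, which are nonpositive. The coordinate of the first null point of period $p-1$ also vanishes, because among the recent cuts it enters only through its own pair. So all older cuts have $w\le0$ and are inactive. Hence $z$ solves the full subproblem.

*Weights.* The weights of the serious cuts are $O(r^2)$, by (12) in their own coordinates. The same holds for a pair of which at most one cut is available or active. This covers the first cut of $Y$, and every pair whose planar cut is inactive. The $y$-part of (12) now shows that the total weight of each remaining pair tends to its planar weight.

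*The other pieces.* A recent available cut does not exceed the maximum at $z$, and it was generated within $C_0r$ of $z$. Its piece is therefore at most $\varphi_p+C_0r^2$. The same bound holds for older pieces, by (13).

The coordinates of later points are $O(r^4)$, since they can be moved only by the term $u$ of the first cut of $Y$. So the bound also holds for the pieces of later points.

*The new piece.* We claim that the steep term of the cut generated at $z$ is at least $(c_0\Lambda-C_0)r^2$. There are three cases.

Consider the first step when $Y$ is the first null point of its period. Let $\lambda$ be the weight of the last serious cut. By (12), $t_Y=\lambda$ and $t_{X_J}\ge((1+\rho)\Lambda+o(1))r^2-\lambda$, where $X_J$ belongs to period $p-1$. That cut does not exceed the maximum, so $t_{X_J}-t_Y\le(\Lambda+C_0)r^2$. Hence $2t_Y\ge(\rho\Lambda-C_0)r^2$.

In the first step for any other $Y$, we have $t_Y=\Lambda r^2\lambda$, where $\lambda$ is the total weight of the preceding pair. The corresponding planar weight is positive, because consecutive points are distinct.

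In the second step, the first cut of $Y$ does not exceed the maximum. Its planar cut satisfies $\psi(Y)>\Psi$, again because consecutive points are distinct. By (14), $t_Y\le-c_0r^2$, so $-\Lambda t_Y\ge c_0\Lambda r^2$.

This proves the claim. In each case, the other cut of $Y$ has a negative steep term. For large $\Lambda$, the new piece is thus strictly the largest at $z$, and its value exceeds $f(Z_0)$. The step is null.

**Step 4: the start.** It remains to generate the pair of $P$ in period $p_0$. Add one coordinate $t_0$. Take $E$ large and then $M$ much larger. In this step, $O(1)$ is independent of $E$ and $M$. Put $t_*:=-(2+\rho)E/M$.

Let $z_1$ have $y=x_{p_0}$ and $t_0=E/M$. Let $z^*$ have $y=\Phi_{p_0}(P)$, $t_P=E/M$ and $t_0=t_*$. All other coordinates are zero. Define a cut $\chi^0$ by three conditions:

- $\chi^0+\frac\rho2\|\cdot\|^2$ does not depend on $t_0$;
- in the other coordinates, $\nabla\chi^0(z_1)=z_1-z^*$;
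- $\chi^0(z_1)=-(3+\rho-d_1/2)E$.

The starting cuts are

$$\chi_1=\chi^0+M(t_0-t_*),\qquad\chi_2=\chi^0-M^4(t_0+1),\qquad\chi_3=\chi^0-M^3(t_0-t_*).$$

The cuts $\chi_4,\chi_5$ are those of $P$, with their steep terms replaced by $Mt_P$ and $-Mt_P$. This replacement does not affect Steps 2 and 3, where this coordinate vanishes.

The first three subproblems separate. Their solutions $z_2,z_3,z_4$ agree with $z^*$ except in $t_0$, which equals $-M+O(1)$, $-1+O(M^{-3})$ and $t_*$, respectively. Comparison with the point obtained by lowering $t_P$ by $CE/M$ gives $\|z_5-z^*\|=O(E/M)$. It also shows that the maximum of the cuts at $z_5$ is $\chi^0(z_1)+O(1)$. Hence $Mt_P\le-2E$ at $z_5$, and both $z_4$ and $z_5$ are near $P$. The values of the pieces are as follows.

| Point | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ |
|---|---|---|---|---|---|
| Own piece | $d_1E/2$ | $\sim M^5$ | $\sim M^3$ | $E+O(1)$ | $\ge2E-O(1)$ |
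| Upper bound for the others | $O(1)$ | $O(M^4)$ | $O(M^2)$ | $O(1)$ | $O(1)$ |

So $z_2,\dots,z_5$ are null steps. The next step is serious, since its actual and predicted decreases both equal $d_1E/2+O(1)$.

By Steps 2 and 3, all later points satisfy $t_*\le t_0\le(1-2d_1/3)E/M$, and so does the origin. The $y$-slopes of $A_1,A_2,A_3$ lie in $H_{p_0}$, and the projections of the points $x_q$ on $H_{p_0}$ are bounded by (11). Thus these three pieces are at most $-d_1E/6+O(1)$ at all later points and at the origin. They and their cuts play no further role.

**Step 5: conclusion.** The slopes of the pieces are bounded, so $f$ is convex and globally Lipschitz. By Lemma 3(ii) and Step 4, $f(0)=0=\min f$. The sequence $\{z_k\}$ is the run of Algorithm 1 on $f$.

Each period contains $J$ serious steps and boundedly many null steps. In period $p$, the serious iterates have values $\varphi_p+O(r_p^2)\ge cp^{-\tau}$ and norms at least $cpr_p=cp^{(1-\tau)/2}$. This proves (6) with $x^*=0$. □

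*Proof of Corollary 1* Take the maximum of zero and the $O(N)$ pieces generated up to $x^N$. Restrict it to the span of $x^1$ and their slopes, which contains all these trial points by (4). In orthonormal coordinates, take a further maximum with $\|x\|_\infty-R$, where $R$ is large. This makes the level sets bounded and does not change the run up to $x^N$. □

**Remark 2** The implementation in [7] keeps at most $n+50$ cuts. By adding unused coordinates in Corollary 1, we can make $n$ exceed the number of iterations, so that no cut is discarded. The lower bound of $c\,\varepsilon^{-80}$ iterations therefore holds with that rule as well. It is a worst-case bound over growing dimensions, with a very small constant $c$, and it does not conflict with the convergence theorems or the numerical results of [7].
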